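# Rules, Contraposition and the Cost of Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

*Wilson's Monte-Carlo algorithm for independent uncertain rules needs on average $1/k$ attempts for each trial, where $1-k$ is the conflict between the rules. This paper shows that, if rules not allowing contraposition are admitted, the exponent of $1/k$ is optimal even on an explicitly listed frame. Assuming the randomised Strong Exponential Time Hypothesis (SETH), no algorithm achieves a smaller exponent with polynomial overhead. Assuming only the randomised Exponential Time Hypothesis, neither does any method which looks for consistent supporting sets of rules by polynomial-time trials. Both bounds come from an unconditional construction: any rejection sampler given by a circuit is approximated by polynomially many independent rules, with essentially the same acceptance rate when that rate is small. We also show that, for fixed $j\ge 2$, with $j$ rules not allowing contraposition and $N$ worlds, belief can be estimated in time proportional to $N^j$ whatever the conflict, and that under SETH this exponent too is optimal.*

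## 1. Introduction

Uncertain rules often disagree. The Dempster-Shafer Theory [Shafer, 76] handles this by conditioning on the event that the reliable rules are consistent. The probability $k$ of that event can be very small, especially when the rules are nearly certain.

The Sources of Evidence framework of [Wilson, 90] represents rules both with and without contraposition, and comes with a Monte-Carlo algorithm for calculating belief. It is argued there that belief is, up to a constant, as easy to calculate as deduction in the underlying logic, and that on a frame of discernment it takes roughly linear time. As [Wilson, 91] makes explicit, the constant includes a factor $1/k$, because inconsistent samples are thrown away.

There have been several attempts to reduce this factor, using Markov chains [Moral and Wilson, 94] and importance sampling [Moral and Wilson, 96]. On the negative side, exact combination is #P-complete [Orponen, 90], and related problems of approximate conditioning are NP-hard [Dagum and Luby, 93; Roth, 96]. These results do not locate the exponent: they leave room for an algorithm with a factor $1/\sqrt{k}$, for example.

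This paper shows, under standard complexity assumptions, that the exponent is exactly 1. The difficulty is that independent rules are a very restricted source of randomness, since making one more rule reliable can only add to what is known. We show that they can nevertheless imitate an arbitrary rejection sampler.

Section 2 deals with rules on a frame, 2.1 describing the framework and 2.2 finding the cost of a fixed number of rules not allowing contraposition. Section 3 gives the main construction: 3.1 states the result, 3.2 chooses a random string, 3.3 computes with it without negation, and 3.4 turns the computation into rules. Section 4 deduces the lower bounds in terms of $k$, and Section 5 extends them to other kinds of rule.

## 2. Rules on a Frame

### 2.1 The Framework and the Monte-Carlo Algorithm

Let $\Theta$ be a frame of $N$ worlds, propositions being subsets of $\Theta$. A *rule base* $R$ consists of inference rules $a_i/c_i$ with rational reliabilities $\alpha_i$, for $i=1,\ldots,m$. Each subset is written out as a vector of $N$ bits, and $|R|$ is the length of the whole description.

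The rule $a/c$ lets us deduce $c$ once $a$ is known. A rule allowing contraposition is the special case $\Theta/(a\to c)$, and a fact is a rule $\Theta/c$ of reliability 1. A rule whose antecedent is not $\Theta$ will be called *one-way*.

Let $\sigma\subseteq\{1,\ldots,m\}$ be the set of reliable rules. Start with $X=\Theta$, and replace $X$ by $X\cap c_i$ whenever $i\in\sigma$ and $X\subseteq a_i$, until nothing changes. The result $K_\sigma$ is the set of worlds still possible. It can be found in time $O(mN)$ by keeping, for each rule, a count of the remaining worlds outside its antecedent.

Call $Y$ *$\sigma$-closed* if $Y\subseteq a_i$ implies $Y\subseteq c_i$ for every $i\in\sigma$. Then $K_\sigma$ is the largest $\sigma$-closed set: it is closed, and a closed set contained in $X$ is still contained in it after any replacement.

Under the prior probability $\Pr$, each $i$ belongs to $\sigma$ independently with probability $\alpha_i$. We consider only sets $\sigma$ of positive probability, so $\sigma$ always includes the certain rules. Put

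$$k=\Pr(K_\sigma\ne\emptyset),\qquad \mathrm{Bel}(d)=\Pr(\emptyset\ne K_\sigma\subseteq d)/k ,$$

belief being defined when $k>0$. The prior conditioned on $K_\sigma\neq\emptyset$ is Wilson's probability function $\mathrm{P}^{\mathrm{DS}}$.

The Monte-Carlo algorithm draws $\sigma$ from the prior, discards it if $K_\sigma=\emptyset$, and otherwise tests whether $K_\sigma\subseteq d$. It finds $\mathrm{Bel}(d)$ to within $\epsilon$, with probability at least $2/3$, in expected time $O(mN/(k\epsilon^2))$.

The lower bounds will apply to much cruder calculations. We say that an algorithm *estimates belief* if, with probability at least $2/3$, its answer is within $1/3$ of $\mathrm{Bel}(d)$. This is enough to distinguish $\mathrm{Bel}(d)\le 0.1$ from $\mathrm{Bel}(d)\ge 0.9$.

We use the randomised forms of two hypotheses from [Impagliazzo and Paturi, 01]. They concern bounded-error algorithms for the satisfiability of formulae with $n$ variables in conjunctive normal form.

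**ETH:** For some $\delta>0$, formulae with three literals per clause cannot be decided in time $2^{\delta n}n^{O(1)}$.

**SETH:** For every $\delta>0$ there is a fixed clause length for which formulae cannot be decided in time $2^{(1-\delta)n}n^{O(1)}$.

SETH implies ETH. The lower bounds also apply to expected time, since long runs can be cut off and the algorithm repeated.

### 2.2 A Bounded Number of One-Way Rules

When there are few one-way rules the factor $1/k$ can be avoided. Consistency is then witnessed by a few worlds, so we can use the method of [Karp, Luby and Madras, 89] for unions of events. In the next theorem an arithmetic operation, or a draw from a tabulated distribution, counts as one step.

**Theorem 1:** Suppose the one-way rules have at most $j$ different antecedents, where $j\ge1$. Then $\sigma$ can be drawn from $\mathrm{P}^{\mathrm{DS}}$ in expected time $O(jmN^j)$, for any $k>0$. Hence $\mathrm{Bel}(d)$ can be found to within $\epsilon$, with probability at least $2/3$, in expected time $O(jmN^j/\epsilon^2)$.

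**Proof:** Suppose $K_\sigma\ne\emptyset$. For each antecedent $a$ not containing $K_\sigma$, choose a world of $K_\sigma\setminus a$. Complete these to a $j$-tuple with arbitrary worlds of $K_\sigma$. The set of entries lies in exactly the same antecedents as $K_\sigma$, so it is $\sigma$-closed.

The event $K_\sigma\neq\emptyset$ is therefore the union, over $x\in\Theta^j$, of the events $E_x$ that the entries of $x$ form a $\sigma$-closed set. Each $E_x$ says that certain rules are absent from $\sigma$, and these rules can be listed in time $O(jm)$. Tabulate the numbers $\Pr(E_x)$, let $Z$ be their sum, and repeat the following round until it accepts.

(i) Pick $x$ with probability $\Pr(E_x)/Z$, and draw $\sigma$ from the prior conditioned on $E_x$.

(ii) Draw uniformly random tuples until one, $x'$, has $\sigma\in E_{x'}$. Accept $\sigma$ if $x'=x$.

If $\sigma$ lies in $\nu\geq1$ of the events, it is proposed with probability $\nu\Pr(\sigma)/Z$ and then accepted with probability $1/\nu$. So the output has distribution $\mathrm{P}^{\mathrm{DS}}$, and a round accepts with probability $k/Z$.

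Given $\sigma$, step (ii) uses $N^j/\nu$ tuples on average, so a round uses $N^jk/Z$ on average. By Wald's identity the expected total is $N^j$ tuples, each costing $O(jm)$. ∎

Thus with at most one one-way rule the calculation takes linear time, however great the conflict. The next theorem shows that each further one-way rule costs another factor of the size of the frame. It uses the device of splitting the variables of a formula into blocks [Williams, 05].

**Theorem 2:** Assume SETH, and fix $j\ge2$ and $\delta>0$. No algorithm estimates belief in time $N^{j-\delta}m^{O(1)}$ for rule bases with $j$ one-way rules, even if every reliability is $1/2$ or $1$.

**Proof:** Take a formula with $n$ variables and $q=n^{O(1)}$ clauses, and divide the variables into $j$ blocks of size at most $\lceil n/j\rceil$. Let $\Theta_b$ contain a world $(b,x)$ for each assignment $x$ to block $b$. Let $\Theta$ consist of all these worlds and one more, $*$. Put $\beta=2^{-(n+4)}$ and $D=q(2^j-2)$. There are three kinds of rule.

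(i) For each clause $\psi$ and each non-zero $u\in\{0,1\}^j$ there is a group of $2(n+4)$ rules $\Theta/c_{\psi,u}$, each of reliability $1/2$. The set $c_{\psi,u}$ omits just those worlds $(b,x)$ for which $u_b$ differs from the truth value of '$x$ makes some literal of $\psi$ true'.

(ii) There is a group of $(2D+1)(n+4)$ rules $\Theta/(\Theta\setminus\{*\})$, each of reliability $1/2$.

(iii) For each $b$ there is a certain one-way rule $(\Theta\setminus(\Theta_b\cup\{*\}))\,/\,\emptyset$.

Say that a group *fails* if none of its rules is reliable. A group of type (i) fails with probability $\beta^2$. The event $F$ that group (ii) fails has probability $\beta^{2D+1}$. Let $E$ be the event that the reliable rules of type (i) leave a world in every $\Theta_b$.

The rules (iii) make $K_\sigma$ empty exactly when neither $E$ nor $F$ occurs, and $*\in K_\sigma$ exactly when $F$ occurs. So for $d=\Theta\setminus\{*\}$,

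$$\mathrm{Bel}(d)=\frac{\Pr(E\setminus F)}{\Pr(E\cup F)} .$$

Consider an assignment $(x_1,\ldots,x_j)$ and a clause $\psi$, and let $v\in\{0,1\}^j$ record which blocks satisfy $\psi$. The group $(\psi,u)$ excludes one of the worlds $(b,x_b)$ if and only if $u\ne v$. There are $2^j-2$ such groups if $\psi$ is satisfied, and $2^j-1$ if it is not. Hence, if the assignment falsifies $f$ clauses, its $j$ worlds all survive the rules (i) with probability $\beta^{2(D+f)}$.

If the formula is satisfiable then $\Pr(E)\ge\beta^{2D}$, and $\mathrm{Bel}(d)\ge1-\beta\geq 15/16$. If not, then $\Pr(E)\le2^n\beta^{2D+2}$, and $\mathrm{Bel}(d)\le2^n\beta=1/16$.

Here $N=O(2^{n/j})$ and $m=n^{O(1)}$, and $R$ can be written down in time $2^{n/2}n^{O(1)}$. The supposed algorithm would decide satisfiability in time $(2^{n/2}+2^{(1-\delta/j)n})n^{O(1)}$ for every fixed clause length, contradicting SETH. ∎

## 3. Representing Samplers by Rules

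We now allow any number of one-way rules. Nothing in this section depends on a complexity assumption.

### 3.1 Samplers

A *sampler* on a frame $\Theta_0$ is a Boolean circuit $C$ with $n\geq1$ inputs and one output for each world, so that it maps each $z\in\{0,1\}^n$ to a set $C(z)\subseteq\Theta_0$. Its size is written $|C|$. Its *acceptance rate* $\kappa$ is the probability that $C(z)\ne\emptyset$ for uniformly random $z$. If $\kappa>0$ it defines the mass function

$$\mu_C(A)=\Pr(C(z)=A)/\kappa,\qquad \emptyset\neq A\subseteq\Theta_0 .$$

A sampler may combine general belief functions, or correlated sources, or use a logic which is not monotonic. We want to represent it using only independent rules.

### Example

Two rules $\Theta/p$ and $\Theta/\neg p$, each of reliability $\alpha$, can serve as a random bit. However, they settle the bit consistently only with probability $2\alpha(1-\alpha)\le1/2$. With one such pair for each input of $C$, we get a complete and consistent string with probability at most $2^{-n}$. This loss would swamp the exponent that we are trying to measure.

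The loss can be avoided. In the following theorem the rules live on a refinement $\Theta_0\times G$ of the original frame, and $O_\sigma$ denotes the projection of $K_\sigma$ onto $\Theta_0$.

**Theorem 3:** Let $C$ be a sampler and let $\eta,\lambda\in(0,1]$, with $\lambda$ a power of $1/2$. In time polynomial in $|C|$, $1/\eta$ and $1/\lambda$ one can deterministically construct a rule base on a frame $\Theta_0\times G$, with every reliability $1/2$ or $1$, such that:

(i) each $O_\sigma$ is either $\Theta_0$ or a union, possibly empty, of values of $C$;

(ii) if $\kappa>0$ then $k\le(1+\eta)\lambda\kappa$ and, for all non-empty $A\subseteq\Theta_0$,

$$\Pr(O_\sigma=A)\ \ge\ (1-\lambda\kappa-\eta)\,\lambda\kappa\,\mu_C(A).$$

Suppose $\kappa>0$ and $\lambda\kappa+\eta<1$. Summing (ii) over $A$ gives $k\ge(1-\lambda\kappa-\eta)\lambda\kappa$. Dividing (ii) by $k$ shows that the rules give $A$ a mass of at least $(1-\lambda\kappa-2\eta)\mu_C(A)$. So, writing $\mathrm{Bel}_C$ for the belief function of $\mu_C$,

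$$|\mathrm{Bel}(A\times G)-\mathrm{Bel}_C(A)|\le\lambda\kappa+2\eta\quad\text{for all }A\subseteq\Theta_0. \tag{1}$$

In particular, if $\kappa\le\eta<1/2$ we can take $\lambda=1$. All beliefs are then right to within $3\eta$, and $k/\kappa$ is within $2\eta$ of 1.

Refining the frame is known to extend greatly what combinations of simple support functions can express [Shafer, 76, Chapter 7]. Theorem 3 controls both the size and the conflict of a representation by rules, even when $\mu_C$ has exponentially many focal sets.

An error of the order of $k$, as in (1), cannot be avoided. The following consequence of Harris's inequality shows this for any sampler whose accepted outputs are two singletons of equal probability.

**Theorem 4:** For every rule base with $k>0$ and every proposition $d$,

$$\min(\mathrm{Bel}(d),\mathrm{Bel}(\neg d))\le \tfrac12-\tfrac k8 .$$

**Proof:** Write the minimum as $(1-\epsilon)/2$, where $0\le\epsilon\le1$. The events $K_\sigma\subseteq d$ and $K_\sigma\subseteq\neg d$ are increasing in $\sigma$. Increasing events of independent variables are non-negatively correlated [Harris, 60], which is equivalent to

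$$\Pr(\text{both})\Pr(\text{neither})\ge\Pr(\text{first only})\Pr(\text{second only}).$$

Both occur with probability $1-k$, and neither with probability at most $k\epsilon$. Thus $(1-k)k\epsilon\ge k^2(1-\epsilon)^2/4$, which rearranges to $4\epsilon\ge k(1+\epsilon)^2\geq k$. ∎

The rest of this section proves Theorem 3.

### 3.2 Choosing a String at Random

We grow a random tree of strings in which each node survives with probability $1/2$. There are exponentially many nodes, so they must share their random variables. Following [Nisan and Wigderson, 94], we use graphs of low-degree polynomials to keep the overlaps small.

Let $\ell$ be the least integer with $2^\ell\ge\max(4n/\eta,1/\lambda)$, and put

$$L=n+\ell,\qquad r=18L^2,\qquad \gamma=\frac1{2L}.$$

Let $w$ be a prime between $(8rL^2)^2$ and twice that number, and let $\mathbb F$ be the field with $w$ elements. For $u\in\{0,1\}^n$ define $p_u(t)=\sum_{s=1}^n u_st^{s-1}$. The polynomials of two different strings agree at fewer than $n$ points of $\mathbb F$.

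The tree has levels $0,\ldots,L$, and its nodes are labelled by strings in $\{0,1\}^n$. The root is $0^n$. For $i\le n$, a node $u$ at level $i-1$ has two children, obtained by setting its $i$th bit to 0 and to 1. For $i>n$ it has one child, with the same label. Thus every string labels exactly one node at level $L$.

Take independent fair bits $y(i,t,v)$, for $1\le i\le L$ and $t,v\in\mathbb F$. A node $u$ at level $i$ *passes* if a majority of the $w$ bits

$$y(i,t,p_u(t)),\qquad t\in\mathbb F,$$

are 1. Let $S_0=\{0^n\}$, and let $S_i$ consist of the children of members of $S_{i-1}$ which pass. The tree *overflows* if $|S_i|>r$ for some $i$.

**Lemma 1:** Let $T$ be a set of at most $2r$ nodes at one level $i\geq1$. There are independent events $H_u$, for $u\in T$, each of probability at most $(1+\gamma)/2$, such that $H_u$ occurs whenever $u$ passes.

**Proof:** At most $2rn$ of the bits of $u$ are shared with other members of $T$. Let $H_u$ be the event that $u$ would pass if these were reset to 1. The events $H_u$ depend on disjoint sets of bits.

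If $H_u$ occurs then the true sum of the bits of $u$ exceeds $w/2-2rn$. This sum exceeds $w/2$ with probability $1/2$, and takes any one value with probability at most $1/\sqrt w$. Hence

$$\Pr(H_u)\le\frac12+\frac{2rn}{\sqrt w}\le\frac12+\frac1{4L}.\qquad∎$$

**Lemma 2:** For every $z\in\{0,1\}^n$:

(a) $\Pr(z\in S_L)=2^{-L}$;

(b) given that $z\in S_L$, the probability that $S_L$ has another member is at most $2n2^{-\ell}$;

(c) the (unconditional) probability of overflow is at most $4^{-L}$.

**Proof:** (a) Each node passes with probability exactly $1/2$, since $w$ is odd, and different levels are independent.

(b) Suppose $z'$ first differs from $z$ at bit $i$. Their ancestors coincide at levels $1,\ldots,i-1$ and differ from level $i$ onwards. By Lemma 1 and the inequality $(1+\gamma)^{2L}\le e$,

$$\Pr(z,z'\in S_L)\le2^{-(i-1)}\Big(\frac{1+\gamma}2\Big)^{2(L-i+1)}\le e\,2^{-L}\,2^{-(L-i+1)}.$$

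There are $2^{n-i}$ such strings $z'$. Summing over them and over $i\le n$, and dividing by $2^{-L}$, gives $en2^{-\ell-1}\le2n2^{-\ell}$.

(c) Put $\xi_i=\gamma e^{-i/L}$. Since $\xi_i\le\gamma\le1$,

$$(1+\gamma)(e^{\xi_i}-1)\le(1+\gamma)^2\xi_i\le e^{1/L}\xi_i=\xi_{i-1}.$$

Condition on the bits of the levels before $i$, and suppose $|S_{i-1}|=s\le r$. There are at most $2s$ children, so Lemma 1 bounds the conditional expectation of $\exp(\xi_i|S_i|)$ by

$$\Big(1+\frac{1+\gamma}2(e^{\xi_i}-1)\Big)^{2s}\le\exp(\xi_{i-1}s).$$

Thus $\exp(\xi_i|S_i|)$, stopped when $|S_i|$ first exceeds $r$, is a supermartingale. It starts at $e^\gamma\le2$. On overflow its final value is at least $\exp(\xi_Lr)=\exp(9L/e)\ge e^{3L}$. By Markov's inequality, overflow has probability at most $2e^{-3L}\le4^{-L}$. ∎

The bound in (c) has to be exponentially small because we will be conditioning on an event whose probability may be about $2^{-L}$.

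### 3.3 Computing without Negation

A circuit is *monotone* if it uses only AND and OR gates. These may have any number of inputs, so that the constants 1 and 0 are included. Majority and the other threshold functions have monotone circuits of polynomial size, for example by sorting the input bits.

We need to follow the tree, and to apply $C$ to its surviving leaves, with a small monotone circuit. That negation can be dispensed with on suitably restricted inputs goes back to [Berkowitz, 82]. Here we keep the strings apart by trying every function in a perfect hash family, as in colour-coding [Alon, Yuster and Zwick, 95].

**Lemma 3:** In time polynomial in $|C|$ and $L$ one can construct a monotone circuit, with inputs $y$ and one output for each world of $\Theta_0$, whose set of true outputs is

$$\Theta_0\ \text{ if the tree overflows,}\qquad \bigcup_{z\in S_L}C(z)\ \text{ otherwise.}$$

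**Proof:** For $S\subseteq\{0,1\}^n$ and $t,v\in\mathbb F$, define the *bucket* $S(t,v)=\{z\in S:p_z(t)=v\}$. The *table* of $S$ consists of the $2nw^2$ truth values of the statements

$$\text{`some } z\in S(t,v)\text{ has } z_s=b\text{'},\qquad t,v\in\mathbb F,\ \ 1\le s\le n,\ \ b\in\{0,1\}.$$

A bucket is non-empty if and only if one of its entries is true. If $|S|\le2r$ then some $t$ *separates* $S$, in the sense that every bucket $S(t,v)$ has at most one member. This is because collisions rule out fewer than $2r^2n<w$ values of $t$.

*Testing a set.* Let $F(z,y)$ be computed by AND and OR gates from the literals $z_s$, $\neg z_s$ and the unnegated bits $y$. For each bucket take a copy of this circuit, and substitute the bucket's entry $(s,1)$ for $z_s$ and its entry $(s,0)$ for $\neg z_s$. Let $F_{t,v}$ be the conjunction of the result with 'the bucket is non-empty'.

Then $F_{t,v}$ is 0 for an empty bucket, and is $F(z,y)$ for a bucket $\{z\}$. By monotonicity it is 1 whenever the bucket contains some $z$ with $F(z,y)=1$. We claim that, if $|S|\le2r$,

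$$\bigvee_{z\in S}F(z,y)\;=\;\bigwedge_{t\in\mathbb F}\ \bigvee_{v\in\mathbb F}F_{t,v}. \tag{2}$$

If some $z\in S$ satisfies $F$, then for every $t$ its bucket gives 1. If none does, then for a separating $t$ every bucket gives 0. This proves (2). The right-hand side is a monotone circuit in the table and $y$, using $w^2$ copies of $F$.

*Following the tree.* Any circuit in $z$ alone can be put in the form required of $F$ by De Morgan's laws, with a constant factor increase in size. The statement that a child $u$ of $z$ passes at level $i$ also has this form, since it is the majority, over $t$, of

$$\bigvee_{v\in\mathbb F}\big(\text{`}p_u(t)=v\text{'}\wedge y(i,t,v)\big).$$

Each entry of the table of $S_i$ says that some $z\in S_{i-1}$ has a child $u$ which passes and has $p_u(t)=v$ and $u_s=b$. We compute it by (2) from the previous table, starting with the constant table of $S_0$. Each level adds polynomially many gates. If $|S_0|,\ldots,|S_{i-1}|\le r$ then the table computed for $S_i$ is correct, and $|S_i|\le2r$.

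*Detecting overflow.* Let a *flag* be true if, for some $i$ and $t$, the $i$th computed table shows more than $r$ non-empty buckets $(t,v)$. This is a disjunction of thresholds. Without overflow all the tables are correct and the flag is false. With overflow, the table is correct at the first level with $|S_i|>r$, and a separating $t$ makes the flag true.

Finally, the output for $\theta\in\Theta_0$ is the disjunction of the flag with 'some $z\in S_L$ has $\theta\in C(z)$', the latter being computed by (2). ∎

### 3.4 Turning the Circuit into Rules

One-way rules can evaluate a monotone circuit. The idea is that a gate has value 0 when the corresponding worlds have been ruled out.

Take a monotone circuit with set of gates $G$, inputs included, and an output gate $g_\theta$ for each $\theta\in\Theta_0$. Let $\Theta=\Theta_0\times G$. For $H\subseteq G$ write $[H]$ for $\Theta_0\times(G\setminus H)$, and abbreviate $[\{g\}]$ to $[g]$. The rules are:

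(i) $\Theta/[g]$, with reliability $1/2$, for each input $g$;

(ii) $[H]/[g]$, with reliability 1, for each OR gate $g$, where $H$ is its set of predecessors;

(iii) $[h]/[g]$, with reliability 1, for each AND gate $g$ and each of its predecessors $h$;

(iv) $[g_\theta]\,/\,((\Theta_0\setminus\{\theta\})\times G)$, with reliability 1, for each $\theta$.

Give an input the value 0 if its rule is in $\sigma$, and 1 otherwise. The inputs are then independent fair bits.

**Lemma 4:** $O_\sigma$ is the set of true outputs of the circuit.

**Proof:** Let $V$ be the set of gates with value 1, and let $O=\{\theta:g_\theta\in V\}$. Induction through the circuit, using (i)–(iii), gives $K_\sigma\subseteq[g]$ for every $g\notin V$. With (iv) this gives $K_\sigma\subseteq O\times V$, which settles the case $O=\emptyset$.

If $O\ne\emptyset$ then $V\neq\emptyset$, and $O\times V\subseteq[H]$ holds only when every gate in $H$ has value 0. It follows, for each of the four kinds of rule, that $O\times V$ is $\sigma$-closed. Hence $K_\sigma=O\times V$. ∎

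**Proof of Theorem 3:** Take $M=\lambda2^\ell$ copies of the circuit of Lemma 3, on disjoint inputs; $M$ is a positive integer. Join corresponding outputs by OR gates, and apply Lemma 4. This takes polynomial time, and (i) follows at once.

For (ii), define a *hit* to be a copy together with a string $z$ such that $C(z)\ne\emptyset$ and $z$ lies in that copy's $S_L$. By Lemma 2(a), the expected number of hits with $C(z)=A$ is

$$M\,2^{-L}\,2^n\kappa\,\mu_C(A)=\lambda\kappa\,\mu_C(A),$$

and so the expected total is $\lambda\kappa$. Since $\kappa\ge2^{-n}$, Lemma 2(c) bounds the probability that some copy overflows by

$$M4^{-L}=\lambda2^{-n}2^{-L}\le\lambda\kappa2^{-L}.$$

Consistency requires a hit or an overflow, and $2^{-L}\le\eta/4$. Therefore $k\le(1+\eta)\lambda\kappa$.

Now condition on one particular hit. In its own copy, another hit has probability at most $2n2^{-\ell}\le\eta/2$, and overflow has probability at most $4^{-L}/2^{-L}\le\eta/4$. The other copies are independent of it, so a hit in them has probability at most $\lambda\kappa$, and an overflow at most $\eta/4$.

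So with conditional probability at least $1-\lambda\kappa-\eta$ the given hit is the only one and no copy overflows, in which case $O_\sigma=C(z)$. These events are disjoint for different hits. Summing over the possible hits with $C(z)=A$ gives (ii). ∎

## 4. The Cost of Conflict

In this section Theorem 3 is always used with $\lambda=\eta=1/64$. For $\kappa>0$ this gives $k\ge\kappa/128$, and an error of at most $3/64$ in (1).

### 4.1 Arbitrary Algorithms

**Theorem 5:** Assume SETH, and let $0<\delta<1$. No algorithm estimates belief in time $(1/k)^{1-\delta}|R|^{O(1)}$ for all rule bases on explicitly listed frames, even if every reliability is $1/2$ or $1$.

**Proof:** Take a formula with $n$ variables and polynomially many clauses, and let $\Theta_0=\{\text{yes},\text{no}\}$. Define a sampler on strings $z$ of $n+5$ bits by

$$C(z)=\begin{cases}\{\text{yes}\}&\text{if the first $n$ bits satisfy the formula,}\\ \{\text{no}\}&\text{if they do not, and } z=0^{n+5},\\ \emptyset&\text{otherwise.}\end{cases}$$

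Then $\kappa\ge2^{-n-5}$. The mass $\mu_C(\{\text{yes}\})$ is 0 if the formula is unsatisfiable, and at least $32/33$ if it is satisfiable.

Theorem 3 gives a rule base of size $n^{O(1)}$ with $k\ge2^{-n-12}$. By (1), the belief in $\{\text{yes}\}\times G$ is less than $0.05$ in the first case and more than $0.92$ in the second. The supposed algorithm would therefore decide satisfiability in time $2^{(1-\delta)n}n^{O(1)}$, contradicting SETH. ∎

There is also a consequence which needs no hypothesis. Suppose that, for each fixed accuracy, belief in rule bases could be calculated in time $(1/k)^{\rho}|R|^{O(1)}$, where $\rho\geq0$. Taking $\lambda$ and $\eta$ to be small constants, we could then do the same for every sampler in time $(1/\kappa)^{\rho}|C|^{O(1)}$. So the independence of the sources and the monotonicity of the logic are of no help in lowering the exponent.

### 4.2 Algorithms Based on Trials

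For a natural class of Monte-Carlo methods the same exponent follows from a much weaker assumption.

**Definition:** A *trial procedure* is a randomised polynomial-time algorithm which, given $R$ and $d$, outputs a set $\sigma$ of positive prior probability. The trial *succeeds* if $\emptyset\ne K_\sigma\subseteq d$.

No restriction is placed on the distribution of $\sigma$. It might come from an importance sampler, or from a Markov chain run for polynomially many steps. A single draw from the prior succeeds with probability $k\,\mathrm{Bel}(d)$.

An algorithm which returns a weighted proportion of successful trials returns 0 if none succeeds. So if it estimates belief with $T$ trials, and $\mathrm{Bel}(d)\ge0.9$, its trial procedure must succeed with probability at least $2/(3T)$.

The following proof feeds a good trial procedure back into itself. This is the amplification idea of [Paturi and Pudlák, 10]. Theorem 3 is what allows it to be used here, since it turns the procedure into a rule base again without losing acceptance rate beyond a constant factor.

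**Theorem 6:** Let $0<\delta<1$. Suppose that some trial procedure succeeds with probability at least $k^{1-\delta}/|R|^{O(1)}$ whenever $\mathrm{Bel}(d)\ge0.9$ and every reliability is $1/2$ or $1$. Then, for some $\rho<1$, satisfiability with three literals per clause can be decided in randomised time $2^{O(n^\rho)}$. In particular, ETH is false.

**Proof:** Let $F$ be a circuit with one output and size $s\ge2$, and let $\kappa$ be the proportion of inputs satisfying it. Regard it as a sampler on $\{\text{yes},\text{no}\}$ which gives $\{\text{yes}\}$ on satisfying inputs and $\emptyset$ on the others. Apply Theorem 3 to get $R$, and put $d=\{\text{yes}\}\times G$.

Let $F'$ be a circuit whose inputs are the coin tosses of the trial procedure on $(R,d)$, cut off at its polynomial time bound, and whose output says whether the trial succeeds. Let $\kappa'$ be the proportion of inputs satisfying $F'$.

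If $\kappa=0$ then, by Theorem 3(i), every $O_\sigma$ is $\emptyset$ or $\{\text{yes},\text{no}\}$. No trial can succeed, so $\kappa'=0$. If $\kappa>0$ then $\mathrm{Bel}(d)\ge61/64$ and $k\ge\kappa/128$. Hence there is a constant $b\ge2$ such that $F'$ can be constructed in time $s^b$, has size at most $s^b$, and satisfies

$$\kappa'\ge\kappa^{1-\delta}/s^b .$$

Now start with a formula $F_0$ with $n$ variables and size $s=n^{O(1)}$, and put $F_{i+1}=F_i'$. Then $F_i$ has size at most $s^{b^i}$, and is satisfiable if and only if $F_0$ is. In the satisfiable case let $2^{-u_i}$ be the proportion of inputs satisfying $F_i$. We have $u_0\le n$ and $u_{i+1}\le(1-\delta)u_i+b^{i+1}\log_2s$, so

$$u_i\le U_i:=(1-\delta)^in+2b^i\log_2s .$$

Evaluating $F_i$ on $\lceil2^{U_i+1}\rceil$ random inputs then finds a satisfying one with probability at least $1-e^{-2}$. The whole calculation, including the construction of $F_i$, takes time $2^{O(U_i)}$.

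Choose $i=\lfloor\frac12\log_bn\rfloor$. Then $U_i=O(n^{1-\zeta}+\sqrt n\log n)$, where $\zeta=\frac12\log_b\frac1{1-\delta}>0$. This is $O(n^\rho)$ for some $\rho<1$. ∎

## 5. Other Kinds of Rule

The certain rules in Theorem 5 are not essential. If there are $q$ of them, replace each by $n+20+\lceil\log_2q\rceil$ independent copies of reliability $1/2$. Except with probability at most $2^{-n-20}\le k/256$, each has a reliable copy and $K_\sigma$ is as before. So $k$ changes by at most $k/256$, and belief changes by less than $0.01$. Theorem 5 therefore holds when every reliability is exactly $1/2$.

If the frame is given implicitly, as the set of truth assignments to some atoms, then Theorems 5 and 6 hold even for rules allowing contraposition, and even when all of them are Horn clauses. To see this, replace the rules of 3.4 as follows. Take an atom $x_g$, meaning '$g$ has value 0', for each gate. Assert $x_g$ with reliability $1/2$ for each input. Write the rules (ii) and (iii) as the certain implications $\bigwedge_{h\in H}x_h\to x_g$ and $x_h\to x_g$, and add the fact $\neg\bigwedge_\theta x_{g_\theta}$.

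Forward chaining derives exactly the atoms of the gates with value 0. So the reliable clauses are consistent if and only if some output is true, and they then entail $x_{g_{\text{no}}}$ if and only if the output 'no' is false. With this atom as the query, $k$, the belief and the successful trials are all unchanged.

## 6. Concluding Comments

On an explicitly listed frame, deduction takes linear time whether or not the rules allow contraposition. For belief the two kinds of rule behave very differently. With contraposition, linear time suffices for any fixed accuracy at any level of conflict. Assuming SETH, a fixed number $j\geq2$ of one-way rules raises the exponent of the frame size to exactly $j$. With no limit on their number, the exponent of $1/k$ in Wilson's original algorithm is, on the same assumption, the best possible.

Some complexity assumption is needed for such bounds, since if P = NP then approximate counting [Stockmeyer, 83] would estimate belief in polynomial time. The bounds also concern the worst case. The polynomial in Theorem 3 has high degree, and the results do not rule out large gains from better sampling on the rule bases met in practice.

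We have not determined whether the factor $1/\epsilon^2$ can be improved, nor the best joint dependence on $N$ and $k$ for a fixed number of one-way rules.

## References

Alon, N., Yuster, R., and Zwick, U., 95, Color-Coding, *Journal of the ACM* 42.

Berkowitz, S., 82, On Some Relationships between Monotone and Non-monotone Circuit Complexity, Technical Report, University of Toronto.

Dagum, P., and Luby, M., 93, Approximating Probabilistic Inference in Bayesian Belief Networks is NP-hard, *Artificial Intelligence* 60.

Harris, T. E., 60, A Lower Bound for the Critical Probability in a Certain Percolation Process, *Proc. Cambridge Philosophical Society* 56.

Impagliazzo, R., and Paturi, R., 01, On the Complexity of k-SAT, *Journal of Computer and System Sciences* 62.

Karp, R. M., Luby, M., and Madras, N., 89, Monte-Carlo Approximation Algorithms for Enumeration Problems, *Journal of Algorithms* 10.

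Moral, S., and Wilson, N., 94, Markov Chain Monte-Carlo Algorithms for the Calculation of Dempster-Shafer Belief, *Proc. AAAI-94*.

Moral, S., and Wilson, N., 96, Importance Sampling Monte-Carlo Algorithms for the Calculation of Dempster-Shafer Belief, *Proc. IPMU-96*.

Nisan, N., and Wigderson, A., 94, Hardness vs Randomness, *Journal of Computer and System Sciences* 49.

Orponen, P., 90, Dempster's Rule of Combination is #P-complete, *Artificial Intelligence* 44.

Paturi, R., and Pudlák, P., 10, On the Complexity of Circuit Satisfiability, *Proc. 42nd ACM Symposium on Theory of Computing*.

Roth, D., 96, On the Hardness of Approximate Reasoning, *Artificial Intelligence* 82.

Shafer, G., 76, *A Mathematical Theory of Evidence*, Princeton University Press.

Stockmeyer, L., 83, The Complexity of Approximate Counting, *Proc. 15th ACM Symposium on Theory of Computing*.

Williams, R., 05, A New Algorithm for Optimal 2-Constraint Satisfaction and its Implications, *Theoretical Computer Science* 348.

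Wilson, N., 90, Rules, Belief Functions and Default Logic, *Proc. 6th Conference on Uncertainty in Artificial Intelligence*; arXiv:1304.1134.

Wilson, N., 91, A Monte-Carlo Algorithm for Dempster-Shafer Belief, *Proc. 7th Conference on Uncertainty in Artificial Intelligence*; arXiv:1303.5757.
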